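# Subset recovery in noise with the Lasso: the optimal trade-off between measurement sparsity and statistical efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy linear measurements the Lasso needs to recover the signed support of a $k$-sparse vector in $\mathbb R^p$, when only a fraction $\gamma$ of the measurement matrix may be non-zero. Omidiran and Wainwright showed that the dense sample size $2k\log(p-k)$ remains sufficient when $\gamma$ decays at a slow logarithmic rate. We determine the whole trade-off for $\gamma=\Omega(1/k)$. Random sign matrices with a fixed number of non-zeros per column have a sharp threshold at $n=k\log(p-k)/\psi(\gamma k)$, where $\psi(\lambda)=\int_0^1\lambda\operatorname{arsinh}(x/\lambda)\,dx$. Under mild regularity conditions, no ensemble with i.i.d. columns invariant under permutations and sign changes does better, whatever its weights or degree distribution. Within this class, dense efficiency can be retained if and only if $\gamma k\to\infty$, and the density $\gamma=1/k$ costs about 7% more measurements.

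## 1 Introduction

Identifying the non-zero coordinates of a sparse vector from noisy linear measurements is a central problem in model selection and compressed sensing. For a $k$-sparse vector in $\mathbb R^p$ and a dense Gaussian matrix, Wainwright [19] proved that the Lasso [17] passes from failure to success at $2k\log(p-k)$ measurements. Dense matrices are costly to store and apply, so one would like to know how this number changes when only a fraction $\gamma$ of the entries may be non-zero.

Omidiran and Wainwright [14] posed this as a question of experimental design. They proved that randomly sparsified Gaussian matrices achieve the dense threshold when
$$\gamma^3\min\Big\{k,\frac{\log(p-k)}{\log\log(p-k)}\Big\}\to\infty. \tag{1}$$
Information-theoretic results point to the much lower density $1/k$. The necessary conditions of Wang, Wainwright and Ramchandran [20] change form according to the size of $\gamma k$. Chaabouni and Gamarnik [5] prove approximate recovery by maximum likelihood when $\gamma k\to\infty$, and leave open polynomial-time recovery below (1).

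Other work gives guarantees up to constant factors. Candès and Plan [4] treat incoherent designs with random signals. For expander designs, de Castro [6] bounds the error of the Lasso, and de Castro and Janon [7] recover the support after thresholding. Such bounds do not determine how much efficiency a given density costs.

This paper computes that cost exactly and identifies an optimal design. Theorem 1 gives the sample size achieved by regular sign matrices, the ensemble of Kane and Nelson [11], at every density $\gamma=\Omega(1/k)$. It also covers sparsified i.i.d. matrices, and contains the theorem of [14] with a weaker condition on the signal. Theorem 2 is a matching converse for a class of ensembles in which weights, column degrees and column norms may all be random and dependent.

Section 2 states the results, Sections 3 and 4 prove them, and Section 5 lists what remains open. Standard tools and some technical proofs are in the appendices.

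**Notation.** We write $\langle a_\ell\rangle=n^{-1}\sum_{\ell=1}^na_\ell$ for an average over rows, $a\wedge b$ for a minimum, and $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C$ do not depend on the problem size. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Problem set-up and main results

### 2.1 Problem formulation

Let $\beta^*\in\mathbb R^p$ have support $S$ of size $k\le p/2$, and put $\beta_{\min}=\min_{i\in S}|\beta^*_i|$. We observe $Y=X\beta^*+W$, where $X\in\mathbb R^{n\times p}$ has columns $X_j$ and $W\sim N(0,\sigma^2\mathrm{Id})$ is independent of $X$. Limits are taken as $k\to\infty$, and all other parameters may vary with $k$. For a density $\gamma\in(0,1]$, set
$$d=\gamma n,\qquad \lambda=\gamma k,\qquad L=\log(p-k).$$
The Lasso with parameter $\rho>0$ is
$$\min_{\beta\in\mathbb R^p}\ \frac1{2d}\|Y-X\beta\|^2+\rho\|\beta\|_1 .$$
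This is the normalization used in the proof in [14], where $X$ and $W$ are divided by $\sqrt\gamma$. The Lasso *succeeds* if its minimizer is unique and has the sign vector of $\beta^*$.

We use two constructions.

- In the *regular sign ensemble*, $d$ is an integer. The columns are independent and uniform among vectors with $d$ entries equal to $\pm1$ and all others zero.
- In a *sparsified i.i.d. ensemble*, each entry is independently a copy of $\xi$ with probability $\gamma$, and zero otherwise. Here $\xi$ has a fixed symmetric sub-Gaussian law of variance one. The ensemble of [14] has $\xi\sim N(0,1)$.

The converse concerns a larger class. An ensemble is *admissible with density at most $\gamma$* if:

- its columns are i.i.d., with a law invariant under permutations and sign changes of the coordinates;
- $\mathbb E\|X_1\|_0\le\gamma n$;
- no single entry dominates a column: $\mathbb P[0<\|X_1\|_\infty\le\eta\|X_1\|]\to1$ for every $\eta>0$;
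- the column norms are comparable: $\log(\|X_1\|/a)$ is tight for some deterministic sequence $a$.

The column law may otherwise depend on the problem size in any way. Both constructions above are admissible when $d\to\infty$, as are their versions with normalized columns.

### 2.2 Statement of main results

Define
$$\psi(\lambda)=\int_0^1\lambda\operatorname{arsinh}\frac x\lambda\,dx=\lambda\max_{t\ge0}\{t-\lambda(\cosh t-1)\},\qquad n^*(\gamma)=\frac{k\log(p-k)}{\psi(\gamma k)}.$$
Explicitly, $\psi(\lambda)=\lambda\operatorname{arsinh}(1/\lambda)+\lambda^2-\lambda\sqrt{1+\lambda^2}$. The integral shows that $\psi$ is continuous and increases strictly from $0$ to $\psi(\infty)=1/2$.

**Theorem 1 (Achievability).** *Suppose that $X$ is drawn from*

*(i) the regular sign ensemble, with $\liminf\gamma k>0$; or*

*(ii) a sparsified i.i.d. ensemble with bounded $\xi$, with $\gamma k\to\infty$; or*

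*(iii) any sparsified i.i.d. ensemble, with $\gamma^3k\to\infty$.*

*Fix $\epsilon>0$. The Lasso succeeds w.h.p. if*
$$n\ge(1+\epsilon)\,n^*(\gamma),\qquad \frac{\sigma^2\log(p-k)}{n\gamma\rho^2}\to0,\qquad \beta_{\min}\ge2\rho. \tag{2}$$
*More generally, the first two conditions may be replaced by*
$$d\,\max_{t\ge0}\Big\{t-\lambda(\cosh t-1)-\frac{\sigma^2t^2}{2\rho^2}\Big\}\ge(1+\epsilon)L. \tag{3}$$

**Theorem 2 (Converse).** *Let $X$ be admissible with density at most $\gamma$, where $\liminf\gamma k>0$, and suppose that $\log\log p=o(\log k)$. If $n\le(1-\epsilon)\,n^*(\gamma)$ for a fixed $\epsilon>0$, then the Lasso fails w.h.p., for every sequence of signals $\beta^*$, noise levels $\sigma\ge0$ and parameters $\rho>0$. For the regular sign ensemble with $d=\gamma n\to\infty$, the condition on $\log\log p$ is not needed.*

**Remarks.**

(a) Together, the theorems show that $n^*(\gamma)$ is the sharp threshold of the regular sign ensemble and the best threshold of any admissible ensemble. Some values follow.

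| $\gamma k$ | 0.1 | 0.5 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| $n^*/(k\log(p-k))$ | 4.78 | 2.42 | 2.14 | 2.04 | 2.01 | 2 |

(b) Consider the sample size $n=(2+\epsilon)kL$ of [14]. The critical density is $\lambda_\epsilon/k$, where $\psi(\lambda_\epsilon)=1/(2+\epsilon)$. Since $1/\psi(\lambda)=2+1/(6\lambda^2)+O(\lambda^{-4})$, we have $\lambda_\epsilon\sim(6\epsilon)^{-1/2}$ as $\epsilon\to0$. Thus $O_\epsilon(\log p)$ non-zeros per column suffice, whereas (1) requires more than $k(\log p)^{2/3}$.

(c) Theorem 2 uses only an upper bound on the density. Under its other hypotheses, success with $n=(2+o(1))kL$ therefore requires $\gamma k\to\infty$, and success with $n=O(kL)$ requires $\gamma=\Omega(1/k)$. By case (ii), the first limit is attained by replacing the Gaussian entries of [14] with their signs.

(d) Case (iii) is included so that Theorem 1 contains the theorem of [14], and we have not optimized its exponent. In all three cases, $\beta_{\min}\ge2\rho$ replaces their requirement that $(\rho/\beta_{\min})\big(1+\gamma^{-1}\sqrt{k\log L/L}\big)\to0$.

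## 3 Proof of Theorem 1

### 3.1 High-level overview of proof

We use the primal-dual witness of [19, 14]. Let $s=\operatorname{sign}(\beta_S^*)$ and $G=X_S^TX_S/d$, and let $P$ be the projection onto the range of $X_S$. When $G$ is invertible, define
$$V=X_SG^{-1}s+(\mathrm{Id}-P)W/\rho,\qquad U=G^{-1}\big(X_S^TW/d-\rho s\big).$$

**Lemma 1 (Primal-dual conditions).** *If $G$ is invertible, $\max_{j\notin S}|X_j^TV|<d$ and $\|U\|_\infty<\beta_{\min}$, then the Lasso succeeds. If the Lasso succeeds, then $G$ is invertible and $\max_{j\notin S}|X_j^TV|\le d$.*

The proof is recalled in Appendix B. Because the columns are independent and symmetric, the success probability does not depend on $s$. **Throughout the paper we therefore take $s$ uniform on $\{\pm1\}^k$ and independent of $(X,W)$.** The use of random signs to control $G^{-1}s$ goes back to Tropp [18] and Candès and Plan [4].

Put $\nu=\sigma^2/\rho^2$ and $\Phi(\theta)=\lambda(\cosh\theta-1)+\nu\theta^2/2$. Let $t$ solve $\Phi'(t)=1$, so that $I=t-\Phi(t)$ is the maximum in (3). Since $\Phi(t)\le t\Phi'(t)/2$, we have $t/2\le I\le t$.

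We first check that (2) implies (3) with a smaller $\epsilon$. Let $t_0,I_0$ be the values of $t,I$ for $\nu=0$. The first condition in (2) says that $a=(1+\epsilon)L/(dI_0)\le1$. By concavity, and because $at_0\le2aI_0=O(L/d)$,
$$d\{at_0-\Phi(at_0)\}\ge(1+\epsilon)L-O(\nu L^2/d)=(1+\epsilon-o(1))L.$$

From now on we assume (3). Then
$$t\le\frac1{\lambda+\nu}=O(1),\qquad dt\ge L\ge\log k,\qquad d\ge(\lambda+\nu)L. \tag{4}$$
In cases (ii) and (iii), $t\to0$. Let $G^\circ$ be the off-diagonal part of $G$. The next lemma is proved in Appendix D.

**Lemma 2.** *There is a sequence $\delta\to0$ such that the following event holds w.h.p.:*
$$\mathcal E=\Big\{\|G-\mathrm{Id}\|\le\delta,\ \ \max_i\|G^\circ e_i\|^2\le C/\log k\Big\}.$$

We write $\delta_1^2=4\delta^2+2\nu/d$, which tends to zero by (4). Theorem 1 now follows from Lemmas 1 and 2 and the two lemmas below.

**Lemma 3 (Control of $V$).** *W.h.p., $\max_{j\notin S}|X_j^TV|<d$.*

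**Lemma 4 (Control of $U$).** *W.h.p., $\|U\|_\infty<2\rho$.*

### 3.2 Proof of Lemma 3

Let $\chi(x)=\mathbb E\cosh(\xi x)$, where $\xi$ is a random sign in case (i). For any fixed $v\in\mathbb R^n$,
$$\mathbb Ee^{X_j^Tv}\le\begin{cases}\langle\chi(v_\ell)\rangle^d&\text{in case (i)},\\ \exp\{d(\langle\chi(v_\ell)\rangle-1)\}&\text{in all cases.}\end{cases} \tag{5}$$
The first bound is Maclaurin's inequality, and the second follows from $1+x\le e^x$. So we need to estimate $\langle\chi(tV_\ell)\rangle$. Write
$$V=y+\Delta,\qquad y=X_Ss+W/\rho,\qquad \Delta=X_S(G^{-1}-\mathrm{Id})s-PW/\rho.$$
The following lemma is proved in Appendix C.

**Lemma 5.** *For each fixed $a>0$,*
$$\mathbb E\chi(aty_1)\le e^{\Phi(at)}+o(t),\qquad \mathbb E\big[1_{\mathcal E}(\chi(at\Delta_1)-1)\big]=o(t).$$

The variables $\chi(aty_\ell)$ are independent in cases (ii) and (iii). In case (i) they are negatively correlated. Indeed, if $B_\ell$ indicates that a given column is non-zero in row $\ell$, then
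$$\mathbb E[\cosh\theta y_1\cosh\theta y_2]=e^{\nu\theta^2}\Big(\mathbb E\prod_{\ell=1,2}\big(1+B_\ell(\cosh\theta-1)\big)\Big)^k,$$
and $\operatorname{cov}(B_1,B_2)\le0$.

Since $1\le\chi(x)^2\le\chi(2x)$ and $\Phi(2at)=O(t)$, the variance of $\langle\chi(aty_\ell)\rangle$ is $O(t/n)$. By (4) this is $o(t^2)$. For fixed $\eta\in(0,1/2)$, convexity, Chebyshev's inequality and Markov's inequality now give
$$\langle\chi(tV_\ell)\rangle\le(1-\eta)\Big\langle\chi\Big(\frac{ty_\ell}{1-\eta}\Big)\Big\rangle+\eta\Big\langle\chi\Big(\frac{t\Delta_\ell}\eta\Big)\Big\rangle\le e^{\Phi(t)}+C\eta t+o_P(t).$$
Here we used that $\Phi'$ is bounded on $[0,2t]$. As $\eta$ is arbitrary, $\langle\chi(tV_\ell)\rangle\le e^{\Phi(t)}+o(t)$ w.h.p.

The columns outside $S$ are independent of $V$. On the last event, (5) yields
$$\mathbb P\big[|X_j^TV|\ge d\mid V\big]\le2e^{-dt+d\Phi(t)+o(dt)}=2e^{-(1-o(1))dI}.$$
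In cases (ii) and (iii) this uses $e^{\Phi(t)}-1=\Phi(t)+o(t)$. A union bound over the $p-k$ columns and (3) finish the proof. ∎

### 3.3 Proof of Lemma 4

Let $\zeta=X_S^TW/(d\rho)$ and $w=U/\rho+s=G^{-1}(\zeta+(G-\mathrm{Id})s)$. The equation $GU/\rho=\zeta-s$ reads
$$G_{ii}U_i/\rho=-s_i+(\zeta+G^\circ s)_i-(G^\circ w)_i. \tag{6}$$
Given $X_S$ in $\mathcal E$, the last term is sub-Gaussian with variance proxy at most $\delta_1^2\|G^\circ e_i\|^2=o(1/\log k)$. Its maximum modulus over $i$ is therefore $o_P(1)$.

The middle term equals $X_i^Ty^{(i)}/d$, where $y^{(i)}=y-s_iX_i$. We claim that
$$\mathbb E\exp(tX_i^Ty^{(i)})\le\exp(d\Phi(t)+o(dt)).$$
In case (i), condition on $X_i$ and apply (5) to each other column. This gives the bound $(1+\gamma(\cosh t-1))^{d(k-1)}e^{d\nu t^2/2}$. In the other cases the rows are independent, so the expectation is at most $\exp\{d(\mathbb E\chi(ty_1^{(i)})-1)\}$. Jensen's inequality gives $\mathbb E\chi(ty_1^{(i)})\le\mathbb E\chi(ty_1)$, and Lemma 5 proves the claim.

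Since $t\le2I$, the middle term exceeds $1-\eta$ in modulus with probability at most $2e^{-(1-2\eta-o(1))dI}$. For small fixed $\eta$ this is $o(1/k)$. Hence (6) gives $\|U\|_\infty\le(2-\eta+o_P(1))\rho$. ∎

## 4 Proof of Theorem 2

### 4.1 High-level overview of proof

For a general admissible ensemble, $G$ need not be well conditioned, so we work with the dual basis of the support columns. Write $X_i=r_iz_i$ with $r_i=\|X_i\|$. Zero columns have $z_i=0$ and are omitted from sums. Since $\beta^*$ and $\rho$ are arbitrary, we may rescale $X$ so that $\log r_i$ is tight.

For $i\in S$, let $P_{-i}$ project onto the span of the other support columns, and set
$$z_i^*=\frac{(\mathrm{Id}-P_{-i})z_i}{\|(\mathrm{Id}-P_{-i})z_i\|^2},\qquad u=\sum_{i\in S}\frac{s_iz_i^*}{r_i}+\frac{(\mathrm{Id}-P)W}{d\rho}. \tag{7}$$
We take $z_i^*=0$ if its denominator vanishes. When $G$ is invertible, $u=V/d$.

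For a fresh column $X_0=r_0z_0$, let $T(u)=\mathbb P[|X_0^Tu|>1\mid u]$. By Lemma 1,
$$\mathbb P[\text{success}]\le\mathbb E\big[1\{G\text{ invertible}\}(1-T(u))^{p-k}\big]. \tag{8}$$
It suffices to show that every subsequence has a further subsequence along which the right side of (8) vanishes. Put $\kappa=n/k$. We may assume that $\kappa\ge1$, that $\lambda\to\lambda_*\in(0,\infty]$, and that $\kappa$ is either bounded or divergent. The hypothesis on $n$ reads
$$\kappa\,\psi(\lambda)\le(1-\epsilon)L. \tag{9}$$
Let $Z$ have columns $z_i$, $i\in S$. Invariance gives $\mathbb Ez_iz_i^T\preceq\mathrm{Id}/n$, and hence
$$\mathbb E\|Z^TZ\|_F^2\le2k,\qquad \mathbb E\|P_{-i}z_i\|^2\le1/\kappa. \tag{10}$$

The *type* of a column $rz$ is the pair $\omega=(r,m)$, where
$$m=\sum_\ell z_\ell^2\,\delta_{\sqrt\kappa|z_\ell|}$$
is a probability measure on the compact space $[0,\infty]$. Given its type, a column is a uniformly signed and permuted copy of a fixed vector. By tightness, we may assume that the type converges in law. We denote the limit law by $\Pi$ and its expectation by $\mathbb E_*$. Three cases remain.

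**Lemma 6 (Few measurements).** *If $\kappa$ is bounded, the right side of (8) tends to zero.*

**Lemma 7 (Spread columns).** *If $\kappa\to\infty$ and $\mathbb E_*m(\{\infty\})=0$, the same holds along a subsequence.*

**Lemma 8 (Concentrated columns).** *If $\kappa\to\infty$ and $\mathbb E_*m(\{\infty\})>0$, the right side of (8) tends to zero.*

The function $\psi$ arises in Lemma 7. Only Lemma 8 uses $\log\log p=o(\log k)$. For the regular sign ensemble $m=\delta_{1/\sqrt\lambda}$, so that case does not occur.

### 4.2 Proof of Lemma 6

Choose $R$ with $\mathbb P[1/R\le r_i\le R]\ge3/4$ for all large $k$. Then $J=\{i\in S:1/R\le r_i\le R\}$ has size at least $k/2$ w.h.p. Fix a small $\eta>0$. By (10), with probability at least $1-2\eta$, at most $\eta k$ singular values of $Z_J$ exceed $\eta^{-1/2}$. Condition on an $X_S$ of full rank with both properties.

Let $H=\{\ell:|u_\ell|>\eta\}$, and suppose that $|H|\le\eta n$. Let $E_H\subset\mathbb R^J$ be spanned by the rows of $Z_J$ indexed by $H$, together with the right singular vectors for the singular values above $\eta^{-1/2}$. Its dimension is at most $2\eta n$.

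The vector $Z_J^Tu=(s_i/r_i)_{i\in J}$ lies within distance $\eta^{-1/2}\cdot\eta\sqrt n$ of $E_H$. So $s_J$ agrees in sign with some vector of $E_H$ outside at most $R^2\eta n$ coordinates. By Sauer's lemma (F6), the number of such $s_J$, over all possible $H$, is at most
$$\binom n{\le\eta n}\binom k{\le2\eta n}\binom k{\le R^2\eta n}.$$
Since $n=O(k)$, this is at most $2^{k/4}$ for small $\eta$. Thus $|H|>\eta n$, except with conditional probability at most $2^{-k/4}$.

Given the type of $X_0\neq0$, the sum $\sum_{\ell\in H}z_{0\ell}^2$ has mean $|H|/n$ and variance at most $\|z_0\|_\infty^2=o_P(1)$. When $|H|>\eta n$, the contraction principle (F3) and the central limit theorem for the signs of $z_0$ give
$$T(u)\ge\frac12\,\mathbb P\Big[r_0\ge\frac1R,\ \Big|\sum_{\ell\in H}z_{0\ell}\Big|>\frac R\eta\Big]\ge c(\eta,R)>0.$$
So (8) is at most $2\eta+o(1)$, and $\eta$ is arbitrary. ∎

### 4.3 Proof of Lemma 7

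**Step 1: some type has rate at most $\psi(\lambda_*)$.** Let $D(\omega)=\int x^{-2}m(dx)$. Before the limit, $D=\|z\|_0/\kappa$, whose mean is at most $\lambda$. Lower semicontinuity gives $\mathbb E_*D\le\lambda_*$. For a type $\omega=(r,m)$, define
$$\Lambda_\omega(\tau)=\iiint\frac{\cosh(\tau rxx'/r')-1}{(xx')^2}\,m(dx)\,m'(dx')\,\Pi(dr',dm'),$$
with the integrand extended continuously to $xx'=0$. Put $\mathcal I(\omega)=\sup_{\tau\ge0}\{\tau-\Lambda_\omega(\tau)\}$. We claim that
$$\mathbb E_*\mathcal I\le\psi(\lambda_*). \tag{11}$$

Let $h=\mathbb E_*r^{-2}>0$. Always $\Lambda_\omega(\tau)\ge\tau^2r^2h/2$. If $h=\infty$, this gives $\mathcal I=0$. If $h<\infty$, it gives $\mathbb E_*\mathcal I\le1/2$, which settles the case $\lambda_*=\infty$.

In the remaining case, set
$$t_*=\operatorname{arsinh}(1/\lambda_*),\qquad A=\frac1{2\lambda_*t_*},\qquad B=At_*^2-(\cosh t_*-1)\ge0.$$
The function $v\mapsto\cosh\sqrt v$ is convex. Its tangent at $v=t_*^2$ gives $\cosh y-1\ge Ay^2-B$ for all $y$. Consequently
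$$\Lambda_\omega(\tau)\ge A\tau^2r^2h-B\lambda_*D(\omega),\qquad \mathcal I(\omega)\le\frac1{4Ar^2h}+B\lambda_*D(\omega).$$
On averaging, the column norms cancel:
$$\mathbb E_*\mathcal I\le\frac1{4A}+B\lambda_*^2=\lambda_*t_*-\lambda_*^2(\cosh t_*-1)=\psi(\lambda_*).$$
This proves (11). Fix a type $\bar\omega=(\bar r,\bar m)$ in the support of $\Pi$ with $\bar m(\{\infty\})=0$ and $\mathcal I(\bar\omega)\le\psi(\lambda_*)$.

**Step 2: truncation.** Consider values $R$ with $\Pi(r=1/R)=0$. Let $Q_R$ be the symmetric infinitely divisible variable with
$$-\log\mathbb Ee^{\mathrm i\alpha Q_R}=\mathbb E_*\Big[1\{r\ge1/R\}\int\frac{1-\cos(\alpha x/r)}{x^2}\,m(dx)\Big]. \tag{12}$$
Its variance is $\mathbb E_*[r^{-2};r\ge1/R]$. Its log moment generating function at $\alpha$, finite or not, is the right side of (12) with $\cosh-1$ in place of $1-\cos$ [15, Theorem 25.17].

For any random variable $Q$, put
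$$\Lambda_{Q,R}(\tau)=\int x^{-2}\log\mathbb E\cosh\big(\tau\bar r(x\wedge R)Q\big)\,\bar m(dx),$$
where the integrand at $x=0$ is $\tau^2\bar r^2\mathbb EQ^2/2$. By monotone convergence, $\Lambda_{|Q_R|\wedge M,R}\uparrow\Lambda_{Q_R,R}$ as $M\uparrow\infty$, and $\Lambda_{Q_R,R}\uparrow\Lambda_{\bar\omega}$ as $R\uparrow\infty$.

Fix $a$ with $\psi(\lambda_*)<a<\psi(\lambda_*)/(1-\epsilon)$. For some $\tau_0>0$, the function $\Lambda=\Lambda_{\bar\omega}$ satisfies
$$\Lambda(\tau_0)>2\tau_0,\qquad \sup_{\tau\ge0}\{\tau-\Lambda(\tau)\}<a. \tag{13}$$
If convex, lower semicontinuous functions $\Lambda^j$ vanishing at zero increase to such a $\Lambda$, then they too satisfy (13) for large $j$. The first inequality is clear. It makes $\tau-\Lambda^j(\tau)$ negative beyond $\tau_0$, and the compact sets $\{\tau\in[0,\tau_0]:\tau-\Lambda^j(\tau)\ge a\}$ decrease to the empty set.

Applying this twice, we fix $R$ and then $M$ so that $\Lambda_{|Q_R|\wedge M,R}$ satisfies (13).

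**Step 3: the coordinates of $u$.** Fix $\theta$ and let $g_M(x)=\cosh(\theta(|x|\wedge M))$. We show that
$$\langle g_{2M}(\sqrt\kappa u_\ell)\rangle\ge\mathbb Eg_M(Q_R)-o_P(1). \tag{14}$$

Let $\tilde y$ be the sum over $i\in S$ of the i.i.d. vectors $\sqrt\kappa\,1\{r_i\ge1/R\}s_iz_i/r_i$, and let $v$ denote one summand. By the definition of the type, $k\,\mathbb E(1-\cos\alpha v_1)$ converges to the right side of (12). Also,
$$\mathbb E(1-\cos\alpha v_1)(1-\cos\alpha'v_2)\le C\kappa^2\,\mathbb Ez_{i1}^2z_{i2}^2\le\frac{C\kappa^2}{n(n-1)}=O(k^{-2}).$$
The characteristic function of $(\tilde y_1,\tilde y_2)$ is $(\mathbb E\cos\alpha v_1\cos\alpha'v_2)^k$. Hence this pair converges to two independent copies of $Q_R$. By exchangeability, $\langle g_M(\tilde y_\ell)\rangle\to\mathbb Eg_M(Q_R)$ in $L^2$.

Let $q_i=\|P_{-i}z_i\|^2$ and $J=\{i\in S:r_i\ge1/R,\ q_i\le1/2\}$. For $i\in J$ we have $\|z_i^*-z_i\|^2=q_i/(1-q_i)\le2q_i$. Decompose (7) as
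$$\sqrt\kappa u=b+y'+y'',\qquad y'=\sqrt\kappa\sum_{i\in J}\frac{s_iz_i}{r_i},\qquad y''=\sqrt\kappa\sum_{i\in J}\frac{s_i(z_i^*-z_i)}{r_i}.$$
The vector $b$ is determined by $\mathcal F=(X_S,W,s_{S\setminus J})$. By (10), both $\mathbb E\|y''\|^2/n$ and $\mathbb E\|y'-\tilde y\|^2/n$ are at most $2R^2/\kappa\to0$. Since $g_M$ and $g_{2M}$ are Lipschitz, we may discard $y''$, and $\langle g_M(y'_\ell)\rangle\to\mathbb Eg_M(Q_R)$ in $L^1$.

No bound on $b$ is needed, because for all real $b$ and $y$,
$$\tfrac12\big(g_{2M}(b+y)+g_{2M}(b-y)\big)\ge g_M(y).$$
If both $|b\pm y|\le2M$, the left side is $\cosh\theta b\cosh\theta y$. Otherwise it is at least $(1+\cosh2\theta M)/2\ge\cosh\theta M$. As $y'$ is symmetric given $\mathcal F$, the conditional mean of $\langle g_{2M}(b_\ell+y_\ell')\rangle$ is at least $\mathbb Eg_M(Q_R)-o_P(1)$.

Finally, $g_{2M}$ is a difference of two convex Lipschitz functions. By (F5) and (10), the conditional variance of this average is at most $C\kappa\|Z\|^2/n\le C\|Z^TZ\|_F/k=o_P(1)$. This proves (14).

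**Step 4: large deviations for a fresh column.** Along a subsequence, the error in (14) tends to zero almost surely for all rational $\theta$. Fix such a realization of the vectors $u$. By (8), (9) and the choice of $a$, it suffices to prove
$$\liminf\kappa^{-1}\log T(u)\ge-a. \tag{15}$$
Set $v_\ell=\sqrt\kappa|u_\ell|\wedge2M$. In proving (15), we may assume that the empirical law of the $v_\ell$ converges to that of a variable $Q$. By (14), $\Lambda_{Q,R}\ge\Lambda_{|Q_R|\wedge M,R}$, so $\Lambda_{Q,R}$ satisfies (13).

Choose neighborhoods shrinking to $\bar\omega$ so slowly that they contain the type of $X_0$ with probability at least $1/\kappa$. Condition on this event, and define
$$\Xi=\frac{r_0}\kappa\sum_\ell\operatorname{sign}(z_{0\ell})\,\big(\sqrt\kappa|z_{0\ell}|\wedge R\big)\,v_\ell.$$
By (F3), $T(u)\ge\mathbb P[\Xi>1]/(2\kappa)$.

Fix $\tau\ge0$ and the type of $X_0$, and list the numbers $\tau r_0(\sqrt\kappa|z_{0\ell}|\wedge R)$ as $\theta_1,\dots,\theta_n$. They are bounded and satisfy $\sum_j\theta_j^2=O(\kappa)$. Let $\pi$ be a uniform permutation and $f(\theta)=\log\langle\cosh\theta v_\ell\rangle$. Then, uniformly in the type,
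$$\log\mathbb E[e^{\kappa\tau\Xi}\mid\text{type}]=\log\mathbb E\prod_j\cosh(\theta_jv_{\pi(j)})=\sum_jf(\theta_j)+o(\kappa). \tag{16}$$

The upper bound in (16) is negative association (F2). For the lower bound, fix $\eta>0$ and first reveal $\pi(j)$, one at a time, for the $O(\kappa/\eta^2)=o(n)$ indices with $\theta_j>\eta$. Removing $o(n)$ rows changes a bounded average by $o(1)$, so each of these factors has conditional mean $e^{f(\theta_j)+o(1)}$.

For the other indices use Jensen's inequality and $\log\cosh x=x^2/2+O(x^4)$. The logarithm of the conditional mean of their product is at least $\sum_{\theta_j\le\eta}f(\theta_j)-C\eta^2\kappa-o(\kappa)$. Letting $\eta\to0$ proves (16).

The ratio $f(\theta)/\theta^2$ converges to $\theta^{-2}\log\mathbb E\cosh\theta Q$ uniformly on compact sets, and the type converges to $\bar\omega$. So (16) gives $\kappa^{-1}\log\mathbb Ee^{\kappa\tau\Xi}\to\Lambda_{Q,R}(\tau)$, for all real $\tau$ by symmetry. The limit is finite and differentiable because $Q$ is bounded. By (13), its Legendre transform at $x\in(1,2]$ is at most $a+(x-1)\tau_0$. The Gärtner–Ellis theorem (F7) now gives (15). ∎

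### 4.4 Proof of Lemma 8

Here part of a column's energy lies in unusually large entries. We show that rows where many such entries meet produce violations at negligible cost. Crowded rows also underlie the sparsity lower bounds of Nelson and Nguyen [13].

Let $\mathbb E_*m(\{\infty\})=4c_0>0$. By (9) and the growth condition, $\kappa=k^{o(1)}$. There are sequences $R_k\to\infty$ and $\eta_k\to0$ such that $\mathbb E\,m([R_k,\infty])\ge3c_0$ and $\mathbb P[\|z\|_\infty\le\eta_k]\to1$. For each power of two $x\ge R_k/2$, define the energy of a column at scale $x$ by
$$E_x=1\{\|z\|_\infty\le\eta_k\}\,m([x,2x)).$$
Keep only the scales with $\mathbb EE_x\ge1/x$. They satisfy $x\le\sqrt\kappa$, and their mean energies sum to at least $3c_0-o(1)$.

Let $r_x$ be a median of $r$ under the law weighted by $E_x$. Then both $\mathbb E[E_x;r\le r_x]$ and $w_x=\mathbb E[E_x;r\ge r_x]$ are at least $\mathbb EE_x/2$. Fix a large integer $N$. All estimates below are uniform over the retained scales.

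**Step 1: crowded rows.** Mark entry $\ell$ of a support column $i$ if $\|z_i\|_\infty\le\eta_k$, $r_i\le r_x$ and $\sqrt\kappa|z_{i\ell}|\in[x,2x)$. Each entry is marked with probability at least $1/(8x^3k)$. Delete marks independently so that this probability is exactly $\mu/k$, where $\mu=x^{-4}$. Note that $\mu\to0$ and $\mu\ge k^{-o(1)}$.

Call a row *crowded* if it has exactly $N$ marks. This has probability $(1+o(1))\mu^N/N!$. A column has at most $\kappa$ marks, so it marks two given rows with probability at most $2\mu/k^2$. Two given rows are therefore both crowded with probability at most
$$\sum_{j=0}^N\Big(\frac{2\mu}k\Big)^j\Big(\frac{\mu^{N-j}}{(N-j)!}\Big)^2=(1+o(1))\Big(\frac{\mu^N}{N!}\Big)^2.$$
Since $n\mu^N\to\infty$, there are $(1+o_P(1))n\mu^N/N!$ crowded rows.

**Step 2: passing to the dual basis.** Condition only on $N$ specified columns being marked in row $\ell$. We claim that, with probability $1-o(1)$, each of them satisfies
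$$|z^*_{i\ell}|\ge|z_{i\ell}|/2. \tag{17}$$

Let $P_0$ project onto the span of the other $k-N$ columns. It is independent of the specified columns, and $\mathbb EP_0\preceq\mathrm{Id}/\kappa$ by invariance. So $P_0$ maps $e_\ell$ and the $N$ vectors $z_i$ to vectors of norm $o_P(1)$. These $N+1$ unit vectors have pairwise inner products $o_P(1)$, since the $z_i$ have independent signs and entries at most $\eta_k$. Hence the vectors $(\mathrm{Id}-P_0)z_i$ are asymptotically orthonormal and orthogonal to $e_\ell$. It follows that $(P_{-i})_{\ell\ell}\le P_{\ell\ell}=o_P(1)$.

Now write
$$(P_{-i}z_i)_\ell=(P_{-i})_{\ell\ell}z_{i\ell}+\sum_{\ell'\ne\ell}(P_{-i})_{\ell\ell'}z_{i\ell'}.$$
By invariance in the other rows, the last sum has second moment at most $1/(n-1)$, whereas $z_{i\ell}^2\ge k/n$. Thus $(P_{-i}z_i)_\ell=o_P(|z_{i\ell}|)$. The denominator in the definition of $z_i^*$ is at most one, so (17) follows.

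Summing over rows and $N$-sets of columns, the expected number of crowded rows in which (17) fails for some mark is $o(n\mu^N)$. So w.h.p. at least $n\mu^N/(2N!)$ crowded rows satisfy (17) for all their marks.

In such a row, $N$ of the signs $s_i$ enter $u_\ell$ with coefficients of modulus at least $x/(2\sqrt\kappa r_x)$. By (F4), given $(X_S,W)$, the row belongs to
$$H_x=\Big\{\ell:|u_\ell|\ge\frac{N^{1/4}x}{2\sqrt\kappa\,r_x}\Big\}$$
with probability at least $1-CN^{-1/4}$. Call the scale $x$ *rich* if $|H_x|\ge nx^{-5N}$. By Markov's inequality, each scale is rich with probability at least $1-CN^{-1/4}-o(1)$. Since $3c_0/2-o(1)\le\sum_xw_x\le1$, a second use of Markov's inequality gives
$$\mathbb P\Big[\sum_{x\text{ rich}}w_x\ge c_0\Big]\ge1-CN^{-1/4}/c_0-o(1). \tag{18}$$

**Step 3: a fresh column.** Fix $u$ in the event (18). For $X_0$, the variable $F=\sum_{x\text{ rich}}E_x1\{r_0\ge r_x\}$ lies in $[0,1]$ and has mean at least $c_0$. So $F\ge c_0/2$ with probability at least $c_0/2$.

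Given such a type, require each entry counted in $F$ at scale $x$ to fall in $H_x$ and to match the sign of $u$ there. There are at most $\kappa E_x/x^2$ such entries at scale $x$, and at most $\kappa=o(nx^{-5N})$ in total. Placing them one at a time shows that the requirement has probability at least
$$\exp\Big(-\kappa\sum_xE_x\frac{\log(4x^{5N})}{x^2}\Big)=e^{-o(\kappa)}.$$

Each of these entries contributes at least $N^{1/4}z_{0\ell}^2/4$ to $X_0^Tu$. Their total is at least $N^{1/4}c_0/8$, which exceeds one for large $N$. The remaining entries contribute a conditionally symmetric variable. Hence $T(u)\ge e^{-o(\kappa)}=e^{-o(L)}$.

So (8) is at most $CN^{-1/4}/c_0+o(1)$, and $N$ is arbitrary. This proves Lemma 8 and Theorem 2. ∎

## 5 Discussion

Among admissible ensembles, the best sample size for the Lasso depends on the density only through $\gamma k$, and it is attained by equal weights and equal column degrees. The tangent inequality behind (11) explains why: unequal weights, degrees or norms cannot raise the average large-deviation rate of a false inclusion.

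Several questions remain. When $\gamma k\to0$, we show that $n/(k\log p)$ must diverge, but we do not find its rate. The converse treats a deterministic $\rho$ and the Lasso itself, not thresholded or multi-stage estimators. Its proof uses permutation invariance, and we do not know whether a deterministic or spatially structured design can beat $n^*(\gamma)$.

## Appendix A: Standard results

Below, the $\varepsilon_i$ are independent uniform signs. A variable $Z$ has *variance proxy* $v$ if $\mathbb Ee^{\theta Z}\le e^{v\theta^2/2}$ for all $\theta$.

**(F1)** A variable with proxy $v$ satisfies $\mathbb Ee^{aZ^2}\le(1-2av)^{-1/2}$ for $0\le2av<1$. Hence independent variables with proxies $v_i\le v_*$ satisfy $\mathbb P[\sum Z_i^2>2\sum v_i+4v_*x]\le e^{-x}$.

**(F2)** [10] A uniformly permuted vector is negatively associated. The property is preserved by independent unions and by increasing functions of disjoint sets of coordinates. It implies $\mathbb E\prod f_i(Z_i)\le\prod\mathbb Ef_i(Z_i)$ for non-negative increasing $f_i$.

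**(F3)** [12, Theorem 4.4] If $|a_i|\le|b_i|$ for all $i$, then $\mathbb P[|\sum a_i\varepsilon_i|>x]\le2\,\mathbb P[|\sum b_i\varepsilon_i|>x]$.

**(F4)** [9] If $|a_1|,\dots,|a_N|\ge a$, then $\sum a_i\varepsilon_i$ lies in a given interval of length $x\ge a$ with probability at most $Cx/(a\sqrt N)$.

**(F5)** [2, Chapter 3] A convex $K$-Lipschitz function of $(\varepsilon_i)$ has variance at most $4K^2$.

**(F6)** [16] As $v$ ranges over a subspace of $\mathbb R^k$ of dimension $D$, the set $\{i:v_i>0\}$ takes at most $\binom k{\le D}=\sum_{j\le D}\binom kj$ values.

**(F7)** [8, Theorem 2.3.6] Suppose that $\kappa\to\infty$ and $\kappa^{-1}\log\mathbb Ee^{\kappa\tau\Xi}\to\Lambda(\tau)$, with $\Lambda$ finite and differentiable on $\mathbb R$. Then
$$\liminf\kappa^{-1}\log\mathbb P[\Xi>1]\ge-\inf_{x>1}\sup_\tau\{\tau x-\Lambda(\tau)\}.$$

**(F8)** [1, Theorem 1.1] Let $A$ be a symmetric $k\times k$ matrix with independent $N(0,v_{ij})$ entries for $i\ge j$. Then
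$$\mathbb E\|A\|\le C\Big(\max_i\sum_jv_{ij}\Big)^{1/2}+C\Big(\max_{i,j}v_{ij}\log k\Big)^{1/2}.$$

**(F9)** [3, Corollary 3.3] Let $A\in\mathbb R^{n\times k}$ have independent copies of $\xi$ on a fixed pattern and zeros elsewhere. If the pattern has at most $a$ positions per column and $b$ per row, then
$$\mathbb E\|A^TA-\mathbb EA^TA\|\le C_\xi\big(\sqrt{ab}+b+\sqrt{a\log k}+\log k\big).$$

## Appendix B: Convex optimality conditions

We prove Lemma 1. A vector $\beta$ is a minimizer exactly when $X^T(Y-X\beta)/(d\rho)\in\partial\|\beta\|_1$. If $G$ is invertible and $\beta$ has the correct signed support, the equations on $S$ force $\beta_S=\beta^*_S+U$ and $Y-X\beta=\rho V$.

Under the sufficient conditions of the lemma, this vector has the correct signs and is a minimizer. All minimizers have the same residual. The strict inequalities therefore force all of them to vanish outside $S$, and invertibility of $G$ gives uniqueness.

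Conversely, suppose that the Lasso succeeds and $X_Sc=0$. The optimality equations give $s^Tc=0$, so the objective is constant for small moves along $c$. Uniqueness forces $c=0$. Thus $G$ is invertible, and the optimality conditions outside $S$ read $|X_j^TV|\le d$. ∎

## Appendix C: Proof of Lemma 5

Let $x_1$ be the first row of $X_S$. Its entries are independent in all three cases, so
$$\mathbb E\cosh\theta y_1\le e^{\lambda(\chi(\theta)-1)+\nu\theta^2/2},\qquad \mathbb Ee^{v\|x_1\|^2}\le e^{C\lambda v}\quad(0\le v\le c). \tag{19}$$
On $\mathcal E$ we have $\|G^{-1}-\mathrm{Id}\|\le2\delta$ and $P_{11}\le2\|x_1\|^2/d$. Given such an $X_S$, the variable $\Delta_1$ has proxy $\delta_1^2\|x_1\|^2$. Hence, uniformly for $(\lambda+\nu)\theta^2=O(1)$,
$$\mathbb E[1_{\mathcal E}(\cosh\theta\Delta_1-1)]\le e^{C\lambda\theta^2\delta_1^2}-1=o(\lambda\theta^2). \tag{20}$$
In case (i), take $\theta=at$ in (19) and (20), and use $\lambda t^2\le t$.

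In the other cases, take $\theta=at\xi$ for an independent copy of $\xi$. On $\{|\xi|\le t^{-1/3}\}$, both $\theta$ and $(\lambda+\nu)\theta^2$ tend to zero uniformly. There (19) gives $\mathbb E\cosh\theta y_1-1\le(1+o(1))(\lambda+\nu)\theta^2/2$. Averaging this bound and (20) over $\xi$ gives contributions of at most $\Phi(at)+o(t)$ and $o(t)$. This settles case (ii), where $|\xi|\le t^{-1/3}$ eventually.

In case (iii), the event $\{|\xi|>t^{-1/3}\}$ has probability at most $2e^{-ct^{-2/3}}$. By the Cauchy–Schwarz inequality, its contribution is $o(t)$ provided that $\mathbb E\chi(2aty_1)$ and $\mathbb E[1_{\mathcal E}\chi(2at\Delta_1)]$ are $e^{o(t^{-2/3})}$. Here $t\le1/\lambda=o(k^{-2/3})$ and $\chi(x)\le e^{Cx^2}$.

The variable $y_1$ has proxy $Ck+\nu=o(t^{-2})$, so the first expectation is $O(1)$ by (F1). On $\mathcal E$, the variable $\Delta_1$ is the sum of a term bounded by $\sqrt k\|x_1\|$ and a conditionally Gaussian term of variance at most $\nu$. By (F1) and (19), the second expectation is at most $2e^{C\lambda t^2k}\le2e^{Ctk}$. Finally, $tk=o(t^{-2/3})$. ∎

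## Appendix D: Singular values of sparsified matrices

We prove Lemma 2. Call the set of selected positions of a column its *pattern*. In cases (ii) and (iii), $d/\log k\to\infty$ by (4). Bernstein's inequality then shows that, w.h.p., all support columns have pattern size and squared norm $(1+o(1))d$. In case (i) this holds exactly.

### D.1 Rows of $G^\circ$

For distinct $i,j\in S$, let $O_{ij}$ be the sum of $X_{\ell i}^2$ over the pattern of column $j$, and let $O_*=\max_{i\ne j}O_{ij}$. We claim that w.h.p.
$$\max_i\sum_{j\ne i}O_{ij}+O_*\log k\le Cd\lambda. \tag{21}$$

In cases (i) and (ii), let $|\xi|\le b$ and condition on $X_i$ with $\|X_i\|^2\le2d$. The $O_{ij}$ are then independent. As in (5), $\mathbb Ee^{\theta O_{ij}/b^2}\le\exp(2\gamma de^\theta)$ for $\theta\ge0$. Chernoff and union bounds, with $\theta=1$ and with $e^\theta=\sqrt k$, give w.h.p.
$$\max_i\sum_{j\ne i}O_{ij}\le C(d\lambda+\log k),\qquad O_*\le C\Big(1+\frac{d\lambda}{\sqrt k\log k}\Big). \tag{22}$$
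Since $\log k=O(d\lambda)$, this implies (21).

In case (iii), $\mathbb Ee^{cO_{ij}}\le e^{d\gamma}$ for small $c$, and $d\gamma\ge\lambda^2L/k\ge\log k$. So $O_*\le Cd\gamma$ w.h.p., which again implies (21).

Given $X_i$ and the patterns, the variables $X_i^TX_j$ are independent with proxies $CO_{ij}$. By (F1) and (21), w.h.p. $\max_i\|G^\circ e_i\|^2\le C\lambda/d\le C/\log k$.

### D.2 The operator norm

By passing to subsequences, we may assume that $d/\log k$ either diverges or is bounded. Let $N_\ell$ be the number of support patterns containing row $\ell$.

Suppose first that $d/\log k\to\infty$. W.h.p., $\max_\ell N_\ell\le C(\lambda+\log n)$. This is $o(d)$, since $\lambda\le d/L$ and $n=dk/\lambda$. Applying (F9) conditionally on the patterns gives $\|G-\mathrm{Id}\|=o_P(1)$.

Otherwise we are in case (i), with $d=\Theta(\log k)$ and $\lambda=\Theta(1)$. Then $G-\mathrm{Id}=G^\circ$, and $O_*=O(1)$ w.h.p. by (22). For a fixed $R$, split $dG^\circ$ into the contributions of the rows with $N_\ell\le R$ and those with $N_\ell>R$.

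*Rows with $N_\ell\le R$.* Condition on the patterns. For each pair $a<a'\le R$, collect from every such row the product of its $a$-th and $a'$-th non-zero entries, if they exist, in the two corresponding matrix positions. This splits the contribution into at most $R^2$ symmetric matrices. Within each, the products are independent signs.

By Jensen's inequality, each expected norm is at most $\sqrt{\pi/2}$ times the one obtained with standard Gaussians in place of these signs. The resulting entry variances are at most $O_*$, with row sums at most $d$. By (F8), the total expected norm is $O(R^2\sqrt{\log k})=o(d)$.

*Rows with $N_\ell>R$.* The norm of this symmetric matrix is at most its largest absolute row sum. For index $i$, that sum is at most
$$\Sigma_i=\sum_{\ell:X_{\ell i}\ne0}N'_\ell\,1\{N'_\ell\ge R\},$$
where $N_\ell'\sim\operatorname{Bin}(k-1,\gamma)$ counts the other support patterns containing $\ell$. These counts are independent of $X_i$ and negatively associated.

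Given $\theta>0$, choose $R$ so large that $\mathbb E\exp(\theta N'_\ell1\{N'_\ell\ge R\})\le e$. This is possible because $\lambda$ is bounded. Then $\mathbb Ee^{\theta\Sigma_i}\le e^d$ by (F2), so w.h.p. $\max_i\Sigma_i\le(d+2\log k)/\theta\le Cd/\theta$.

Since $\theta$ is arbitrary, $\|G-\mathrm{Id}\|=o_P(1)$. ∎
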